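# The Limits of Estimating Laplacian Spectral Moments from Local Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Preciado showed that the egonets of radius $r$ of a graph determine the first $2r+1$ spectral moments of its normalized Laplacian $L$, and they based their spectral analysis on these moments. We study what can be learned about the remaining normalized moments $\frac1n\operatorname{tr}(L/2)^k$. For all $k$ and $r$, we find the worst-case uncertainty left by the egonets of a weighted graph to within a factor of four. Cycles are extremal up to this factor, and the uncertainty is $O(1/r)$ uniformly in $k$, the degrees and the weights. We then prove that no method using only the number of nodes and the first $2r+1$ moments can reach this accuracy. For $k\ge Cr^2$, the best worst-case error of such a method has order $r^{-2/3}$ on simple graphs and order $1$ on weighted graphs. Graphs are not required to be connected.

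## 1 Introduction

A large network is often observed through its egonets, the subgraphs within distance $r$ of sampled nodes. Wu and Preciado [14] proposed a two-step spectral analysis of such data. The egonets are first reduced to the Laplacian moments of order at most $2r+1$. Further conclusions are then drawn from those moments and the number of nodes.

This leaves two questions. How accurately can any method estimate moments of higher order from the same egonets? And how much is lost by reducing the egonets to moments? High-order moments are of interest because they measure how many eigenvalues lie near the top of the spectrum. We give matching upper and lower bounds for both questions.

### 1.1 Previous Work

Cohen-Steiner, Kong, Sohler and Valiant [3] used moments to approximate the spectral density within Wasserstein distance $\varepsilon$ from $2^{O(1/\varepsilon)}$ queries. Exponential lower bounds were proved by Jin, Musco, Sidford and Singh [5] for random walk samples, and by Li, Liao and Yang [9] for general local access. Wasserstein accuracy does not control moments uniformly in their order. The comparison of one cycle with two cycles of half the length, which we reuse, appears in [5]; see [6] for moment matching in general.

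The standard way to extrapolate moments is to truncate the Chebyshev expansion of a monomial, as in Newman and Rivlin [13] and Carne [1]. Liu et al. [10, Section 9] recently stated the resulting tail bound for average return probabilities. It becomes trivial when $k\gg r^2$. For simple graphs, the eigenvalue bounds of Lyons and Oveis Gharan [11] imply the uniform error $O(r^{-2/3})$, as we verify below. The limit $k\to\infty$ amounts to counting bipartite components, where error $O(1/r)$ is elementary, as in Chazelle, Rubinfeld and Trevisan [2].

Our upper bound combines the spectral shift function with Markov's method for $L^1$ approximation, both classical [4, 7]. McKenzie, Rasmussen and Srivastava [12] used supports of closed walks and interlacing to bound eigenvalue multiplicities. One of our test graphs is a bipartite version of the barbell, the standard example with spectral gap of order $n^{-3}$ [8, 11].

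### 1.2 Contribution

Let $\ell=2r+2$. Let $X_k$ be a sum of $k$ independent steps equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and put
$$\gamma_r(k)=\Pr\{X_k\equiv \ell \bmod 2\ell\},\qquad \tau_r(k)=\Pr\{|X_k|\ge \ell\}.$$
We bound the largest difference in $\frac1n\operatorname{tr}(L/2)^k$ between two graphs that supply the same data.

- **Egonets.** For weighted graphs and all $k,r\ge1$, the largest difference is between $\gamma_r(k)$ and $4\gamma_r(k)$, and $\gamma_r(k)\le 1/(2\ell)$ (Theorem 3.3). With $s$ sampled egonets and $k\ge2$, the minimax error is $\Theta(\gamma_r(k)+s^{-1/2})$ (Theorem 3.5).
- **The first $2r+1$ moments, weighted graphs.** The largest difference is $\Theta(\tau_r(k))$. As $k\to\infty$ it tends to $1/2$, which is the whole range of the quantity (Theorem 4.1).
- **The first $2r+1$ moments, simple graphs.** The largest difference is $\Theta(r^{-2/3})$ for $k\ge Cr^2$ (Theorem 4.2).

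Thus accuracy $\varepsilon$ at every order requires radius $\Theta(1/\varepsilon)$. After reduction to moments, it requires radius $\Theta(\varepsilon^{-3/2})$ on simple graphs. On weighted graphs no radius suffices once $\varepsilon<1/4$.

## 2 Problem Formulation

### 2.1 Notation and Preliminaries

Graphs are finite and undirected, with positive edge weights, no loops and no isolated nodes. They may be disconnected. A graph is *simple* if all its weights equal $1$. We write $V$ for the node set, $n=|G|$ for its size, $W$ for the weight matrix and $D$ for the degree matrix. Put
$$A=D^{-1/2}WD^{-1/2},\qquad L=I-A,\qquad \mu_k(G)=\tfrac1n\operatorname{tr}(L/2)^k .$$
Since $0\preceq L\preceq 2I$ and $\operatorname{tr}L=n$, we have $0\le\mu_k\le 1/2$ for $k\ge1$. The "normalized error" of [14] is twice the error in $\mu_k$.

For $S\subseteq V$, let $A_S$ be the principal submatrix of $A$ on $S$. Fix $r\ge1$, and let $B_u$ be the set of nodes within $r$ hops of $u$. The *egonet* of $u$ is the matrix $A_{B_u}$, rooted at $u$ and taken up to relabeling. This is the egonet of the Laplacian graph used in [14]. Its entries involve the true degrees of the boundary nodes. All implied constants are absolute.

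Writing $a_j=\Pr\{X_k=j\}=4^{-k}\binom{2k}{k+j}$, we have
$$\cos^{2k}(\theta/2)=\sum_{j\in\mathbb Z}a_je^{ij\theta}.\tag{2.1}$$

We use standard facts from approximation theory [4]. One is Bernstein's inequality: if $\deg q\le r$ and $\alpha<z<\beta$, then
$$|q'(z)|\le \frac{r\max_{[\alpha,\beta]}|q|}{\sqrt{(z-\alpha)(\beta-z)}}.\tag{2.2}$$
We also use the following result.

**Theorem 2.1** (Lyons and Oveis Gharan [11, Theorem 1.1]). *Let $G$ be a connected simple graph on $n$ nodes. For $0<\delta<1$, fewer than $20\delta^{1/3}n$ eigenvalues of $L/2$ lie in $(0,\delta]$. For $k\ge1$, we have $\operatorname{tr}(I-L/2)^k-1<13nk^{-1/3}$.*

### 2.2 Problem Statement

We study the supremum of $|\mu_k(G)-\mu_k(H)|$ over three classes of pairs with $|G|=|H|$:

- $E_r(k)$: weighted graphs with the same multiset of egonets of radius $r$;
- $M^{\rm w}_r(k)$: weighted graphs with the same $\mu_1,\dots,\mu_{2r+1}$;
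- $M^{\rm s}_r(k)$: simple graphs with the same $\mu_1,\dots,\mu_{2r+1}$.

In each case, half the supremum is the smallest worst-case error of any estimate of $\mu_k$ from the data. By [14], $E_r(k)=0$ for $k\le 2r+1$.

## 3 Spectral Moments of All Orders from Egonets

We first assume that all egonets are available, and then turn to sampling.

### 3.1 Closed Walks That Leave an Egonet

The weight of a walk is the product of the entries of $A$ along it. A walk of length zero has weight $1$. For an entire function $f(x)=\sum_j c_jx^j$ and a nonempty set $S\subseteq V$, define
$$\Phi_f(S)=\sum_{j\ge0}c_j\cdot\big(\text{total weight of the closed walks of length $j$ with node set } S\big).$$
This number depends only on $A_S$, and it vanishes unless $S$ induces a connected subgraph. Moreover,
$$\operatorname{tr}f(A_T)=\sum_{\emptyset\ne S\subseteq T}\Phi_f(S).\tag{3.1}$$

Call an entire function $g$ *admissible* if $g(1)=1$ and $g$ and all its derivatives are nonnegative on $[-1,1]$. If $f(x)=g(x)$ or $f(x)=g(-x)$, then $|\Phi_f|\le\Phi_g$, because $A$ is entrywise nonnegative. Define
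$$x_j=\cos\frac{\pi j}{\ell},\qquad \Delta(g)=\sum_{j=0}^{2\ell-1}(-1)^jg(x_j)=\sum_{j=0}^{\ell-1}(-1)^j\big(g(x_j)-g(x_{j+1})\big).\tag{3.2}$$
The last expression shows that $\Delta(g)\le1$ for admissible $g$. If $h$ is a polynomial with $h(\cos\theta)=\sum_j\hat h_je^{ij\theta}$, then summing over roots of unity gives
$$\Delta(h)=2\ell\sum_{j\equiv \ell \bmod 2\ell}\hat h_j.\tag{3.3}$$
In particular, $\Delta$ vanishes on polynomials of degree less than $\ell$.

**Lemma 3.1.** *For every weighted graph, every node $u$ and every admissible $g$,*
$$\sum_{S\ni u}\Phi_g(S)\le1,\qquad \sum_{S\ni u,\ S\not\subseteq B_u}\Phi_g(S)\le\Delta(g).$$

*Proof.* Let $T\ni u$. The eigenvalues $\alpha_i$ of $A_T$ and $\beta_i$ of $A_{T\setminus\{u\}}$ interlace:
$$1\ge\alpha_1\ge\beta_1\ge\alpha_2\ge\dots\ge\beta_{|T|-1}\ge\alpha_{|T|}\ge-1.$$
Let $\xi_T$ be the indicator function of $[-1,\alpha_{|T|}]\cup\bigcup_i[\beta_i,\alpha_i]$. By (3.1), every entire $f$ satisfies
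$$\sum_{u\in S\subseteq T}\Phi_f(S)=\operatorname{tr}f(A_T)-\operatorname{tr}f(A_{T\setminus\{u\}})=f(-1)+\int_{-1}^1f'\xi_T .$$
Taking $T=V$ and $f=g$ proves the first inequality.

Put $\xi=\xi_V-\xi_{B_u}$. Then $|\xi|\le1$ and
$$\sum_{S\ni u,\ S\not\subseteq B_u}\Phi_f(S)=\int_{-1}^1f'\xi .$$
A closed walk of length at most $2r+1=\ell-1$ that visits $u$ stays in $B_u$. Hence $\int P\xi=0$ for every polynomial $P$ of degree at most $\ell-2$. For any such $P$, the second sum in the lemma is therefore at most $\int_{-1}^1|g'-P|$.

Choose $P$ to interpolate $g'$ at $x_1,\dots,x_{\ell-1}$. For each $x\in[-1,1]$ there is a point $y\in[-1,1]$ with
$$g'(x)-P(x)=\frac{g^{(\ell)}(y)}{(\ell-1)!}\prod_{j=1}^{\ell-1}(x-x_j).$$
Thus $(-1)^j(g'-P)\ge0$ on $[x_{j+1},x_j]$. Let $\widetilde P$ be an antiderivative of $P$. By (3.2) and (3.3),
$$\int_{-1}^1|g'-P|=\Delta(g-\widetilde P)=\Delta(g).\qquad\square$$

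### 3.2 Spectral Moments as Approximate Averages

Summing Lemma 3.1 over $u$ counts a walk once for each node it visits. We exploit this by sharing the weight of each walk among its nodes.

For a connected set $S$ with $|S|<\ell$, let $Z(S)$ consist of the nodes of $S$ that are within $r$ hops of every node of $S$ in the subgraph induced by $S$. This set is nonempty, since a tree on at most $2r+1$ nodes has radius at most $r$. Define, summing over connected sets,
$$\psi_f(u)=\sum_{\substack{|S|<\ell\\ u\in Z(S)}}\frac{\Phi_f(S)}{|Z(S)|}+\sum_{\substack{|S|\ge\ell\\ u\in S\subseteq B_u}}\frac{\Phi_f(S)}{|S|}.$$
Every set that occurs lies in $B_u$, and $Z(S)$ depends only on $A_S$. So $\psi_f(u)$ is a function of the egonet of $u$.

**Proposition 3.2.** *Let $g$ be admissible, and let $f(x)=g(x)$ or $f(x)=g(-x)$. In every weighted graph, $|\psi_f(u)|\le1$ for all $u$, and*
$$\Big|\frac1n\operatorname{tr}f(A)-\frac1n\sum_u\psi_f(u)\Big|\le\frac{\Delta(g)}{\ell}.$$
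*If $f=g$, the difference inside the absolute value is nonnegative.*

*Proof.* The bound on $\psi_f$ follows from the first inequality of Lemma 3.1. Sets of size less than $\ell$ are counted with total coefficient $1$ in $\sum_u\psi_f(u)$. Hence
$$\operatorname{tr}f(A)-\sum_u\psi_f(u)=\sum_u\ \sum_{\substack{|S|\ge\ell,\ S\ni u\\ S\not\subseteq B_u}}\frac{\Phi_f(S)}{|S|}.$$
By the second inequality of Lemma 3.1, each inner sum has absolute value at most $\Delta(g)/\ell$. All terms are nonnegative when $f=g$. $\square$

**Theorem 3.3.** *For all $k,r\ge1$,*
$$\gamma_r(k)\le E_r(k)\le4\gamma_r(k)\le\frac1{r+1}.$$
*The lower bound is attained by two copies of the cycle $C_\ell$ and one copy of $C_{2\ell}$. For $k\ge\ell^2$, we have $\gamma_r(k)\ge1/(4\ell)$.*

*Proof.* Take $g(x)=((1+x)/2)^k$ and $f(x)=g(-x)$, so that $\mu_k=\frac1n\operatorname{tr}f(A)$. By (2.1) and (3.3), $\Delta(g)=2\ell\gamma_r(k)$. Applying Proposition 3.2 to both graphs of a pair gives $E_r(k)\le4\gamma_r(k)$. The inequality $\Delta(g)\le1$ gives $\gamma_r(k)\le1/(2\ell)$.

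In a cycle of length $h\ge\ell$, every egonet is a path on $2r+1$ nodes, rooted at its center, with entries $1/2$. By (2.1), the even cycles satisfy $\mu_k(C_h)=\Pr\{X_k\equiv0\bmod h\}$. Therefore
$$\mu_k(C_\ell)-\mu_k(C_{2\ell})=\gamma_r(k).$$

Finally, $g$ is increasing and $\ell$ is even, so (3.2) gives
$$\Delta(g)\ge1-2g(x_1)\ge1-2e^{-\pi^2k/(4\ell^2)}.$$
This exceeds $1/2$ when $k\ge\ell^2$. $\square$

For the heat trace the same argument gives the exact constant.

**Corollary 3.4.** *Over all $t>0$ and all pairs of weighted graphs with the same multiset of egonets of radius $r$, the supremum of the difference in $\frac1n\operatorname{tr}e^{-tL}$ equals $1/(2r+2)$.*

*Proof.* Apply Proposition 3.2 with $f(x)=g(x)=e^{-t(1-x)}$. Both normalized traces lie in the same interval of length $1/\ell$. For $N$ copies of $C_\ell$ and one copy of $C_{N\ell}$, the difference tends to $(N-1)/(N\ell)$ as $t\to\infty$. Now let $N\to\infty$. $\square$

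### 3.3 Estimation from Sampled Egonets

**Theorem 3.5.** *Let $k\ge2$ and $r,s\ge1$. Consider estimators $\widehat\mu$ that see $n$ and the egonets of $s$ independent uniform nodes. Then*
$$\inf_{\widehat\mu}\sup_G\ \mathbb E\,|\widehat\mu-\mu_k(G)|=\Theta\big(\gamma_r(k)+s^{-1/2}\big).$$
*This holds whether $G$ ranges over weighted graphs or over simple graphs.*

*Proof.* The sample mean of $\psi_f$, with $f(x)=((1-x)/2)^k$, has bias at most $2\gamma_r(k)$ and variance at most $1/s$. This proves the upper bound.

The cycles of Theorem 3.3 give identically distributed samples, so they force error at least $\gamma_r(k)/2$.

For the other term, choose a rational $\eta$ between $1/(16\sqrt s)$ and $1/(8\sqrt s)$. Take two graphs of equal size made of disjoint edges and triangles, with fractions $\frac12+\eta$ and $\frac12-\eta$ of their nodes in the single edges. An edge has $\mu_k=\frac12$, and a triangle has $\mu_k=\frac23(\frac34)^k\le\frac38$. So the two moments differ by at least $\eta/4$.

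Each egonet reveals one Bernoulli variable, with Kullback–Leibler divergence at most $11\eta^2$ between the two graphs. By Pinsker's inequality, the two laws of the whole sample are within total variation distance $1/2$. Every estimator therefore has expected error at least $\eta/16$ on one of the graphs. $\square$

**Remark.** There is also an estimator that avoids enumerating subsets. Order $B_u$ uniformly at random, let $T$ be the set of nodes preceding $u$, and return
$$\operatorname{tr}f(A_{T\cup\{u\}})-\operatorname{tr}f(A_T).$$
This takes two eigenvalue computations and has absolute value at most $1$. Its mean is $\sum_{u\in S\subseteq B_u}\Phi_f(S)/|S|$. A connected set that contains $u$ and leaves $B_u$ has more than $\ell/2$ nodes. So Lemma 3.1 bounds the bias by $4\gamma_r(k)$.

## 4 Lower Bounds for Moment-Based Spectral Analysis

We now keep only $n$ and the exact values of $\mu_1,\dots,\mu_{2r+1}$. These are the inputs of the optimization programs in [14, Section 4.1].

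### 4.1 Weighted Graphs

**Theorem 4.1.** *For all $k,r\ge1$,*
$$\tau_r(k)/16\le M^{\rm w}_r(k)\le2\tau_r(k).$$
*For fixed $r$, we have $M_r^{\rm w}(k)\to1/2$ as $k\to\infty$.*

*Proof.* The upper bound is the known truncation bound. Write $\lambda=1+\cos\theta$. The terms of (2.1) with $|j|<\ell$ form a polynomial in $\lambda$ of degree at most $2r+1$ that is within $\tau_r(k)$ of $(\lambda/2)^k$.

For the lower bound, put
$$F(z)=\Big(\frac{1+\sqrt z}2\Big)^k+\Big(\frac{1-\sqrt z}2\Big)^k .$$
Let $d$ be the error of the best uniform approximation $p$ to $F$ on $[0,1]$ by a polynomial of degree at most $r$. We first show that $M^{\rm w}_r(k)\ge d$.

For $0<z<1$, let $S(z)$ consist of a hub with $h$ legs of two edges each. The inner edge of a leg has weight $1-z$, and the outer edge has weight $z$. This graph has $2h+1$ nodes. Functions that agree on all legs give the eigenvalues $1,0,-1$ of $A$. The other eigenvalues are $\pm\sqrt z$, each with multiplicity $h-1$.

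Take alternation points $z_0<\dots<z_{r+1}$ of $F-p$, and let $c_i=\prod_{j\ne i}(z_i-z_j)^{-1}$. These weights alternate in sign and annihilate polynomials of degree at most $r$. Hence $|\sum c_iF(z_i)|=d\sum|c_i|$. At an arbitrarily small loss, we may move the $z_i$ to distinct rationals in $(0,1)$ and recompute the $c_i$. We then scale the $c_i$ to integers.

Let $G$ contain $c_i$ copies of $S(z_i)$ for each positive $c_i$. Let $H$ contain $|c_i|$ copies for each negative $c_i$. These graphs have the same size and the same first $2r+1$ moments. Up to the small loss, their values of $\mu_k$ differ by $2d(h-1)/(2h+1)$. Letting $h\to\infty$ gives $M^{\rm w}_r(k)\ge d$.

We bound $d$ in the manner of [13]. We may assume $k\ge\ell$, since otherwise $\tau_r(k)=0$. By (2.1),
$$F(\cos^2\theta)=2\sum_ja_{2j}e^{2ij\theta},$$
whereas $p(\cos^2\theta)$ has only the frequencies $2j$ with $|j|\le r$. Put $b_j=a_{2(r+j)}$ for $j\ge1$. This sequence is nonincreasing and log-concave. For $w\ge1$, the Fejér kernel $\sum_{|j|<w}(1-|j|/w)e^{2ij\theta}$ is nonnegative and has mean $1$. Integrating $F-p$ against its product with $e^{-2i(r+w)\theta}$ gives
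$$d\ge2\sum_{|j|<w}(1-|j|/w)\,b_{w+j}\ge wb_w .$$
Let $w$ be the largest index with $b_w\ge b_1/2$. Log-concavity gives $b_{j+w}\le b_j/2$ for all $j\ge1$. Hence
$$\tau_r(k)\le4\sum_{j\ge1}b_j\le8wb_1\le16wb_w\le16d .$$

Finally, fix $r$ and let $k\to\infty$. Then $F(1)=1$, while $F(z)\to0$ for each $z<1$. The polynomials $p$ are uniformly bounded and have bounded degree, so they are equicontinuous. Thus $\liminf d\ge1/2$. Since $0\le\mu_k\le1/2$, the limit follows. $\square$

### 4.2 Simple Graphs

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following hold for every $r\ge1$.*

1. *There are two simple bipartite graphs with the same number $n$ of nodes and the same $\mu_1,\dots,\mu_{2r+1}$ whose numbers of components differ by at least $cr^{-2/3}n$. Their values of $\mu_k$ differ by at least $cr^{-2/3}$ for every $k\ge Cr^2$.*
2. *$M^{\rm s}_r(k)\le Cr^{-2/3}$ for every $k\ge1$.*

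Without weights, eigenvalues cannot be placed freely. We argue by duality. If a polynomial counts components accurately on all graphs with $O(N)$ nodes, we show that it is small on a grid of angular spacing $O(N^{-3/2})$. A polynomial of degree much less than $N^{3/2}$ must then be small at $1$ as well, so it cannot count components.

Fix an integer $N\ge10$. Let $\mathcal F$ be the finite family of connected simple bipartite graphs with between $2$ and $12N$ nodes. Suppose that a polynomial $p$ of degree at most $r$ satisfies
$$|\operatorname{tr}p(A_G^2)-1|\le\varepsilon|G|\qquad\text{for all }G\in\mathcal F.\tag{4.1}$$
Put $q=p-p(0)$. Comparing the paths on two and three nodes gives $|p(0)|\le5\varepsilon$. Consequently,
$$|\operatorname{tr}q(A_G^2)-1|\le6\varepsilon|G|\quad(G\in\mathcal F),\qquad q(1)\ge\tfrac12-6\varepsilon.\tag{4.2}$$

Let $G\in\mathcal F$ have at most $6N$ nodes. Let $K$ be a nonempty independent set, whose nodes we call *grounded*. Using the bipartition, write
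$$A_{V\setminus K}=\begin{pmatrix}0&Q\\Q^{\mathsf T}&0\end{pmatrix}.$$

**Lemma 4.3.** $|\operatorname{tr}q(QQ^{\mathsf T})|\le54\varepsilon N$.

*Proof.* Glue two copies of $G$ along $K$ to obtain $G'\in\mathcal F$. On functions that are even under exchanging the copies, the random walk matrix of $G'$ acts as that of $G$. Odd functions vanish on $K$, and on them it acts as the walk matrix of $G$ restricted to $V\setminus K$. So the spectrum of $A_{G'}$ is the union of the spectra of $A_G$ and $A_{V\setminus K}$. Since $q(0)=0$,
$$2\operatorname{tr}q(QQ^{\mathsf T})=\operatorname{tr}q(A_{G'}^2)-\operatorname{tr}q(A_G^2).$$
Now apply (4.2) to both graphs. $\square$

Define
$$\zeta=\frac1{4N^2},\qquad \|q\|=\max_{[\zeta,1]}|q|,\qquad \rho(z,z')=\Big|\int_z^{z'}\frac{dx}{\sqrt{(x-\zeta)(1-x)}}\Big| .$$
By (2.2),
$$|q(z)-q(z')|\le r\|q\|\,\rho(z,z')\qquad\text{for }z,z'\in[\zeta,1].\tag{4.3}$$
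Call a point $z\in[\zeta,1]$ *controlled* if
$$|q(z)|\le108\varepsilon N+2rN^{-3/2}\|q\| .$$

**Lemma 4.4.** *Every $z\in[\zeta,1-N^{-2}]$ is within $\rho$-distance $O(N^{-3/2})$ of a controlled point.*

*Proof.* Join a set $Y$ of $y$ nodes completely to nodes $v_1,\dots,v_\nu$. For each $i$, make one of two choices:

- ground $v_i$, and put $\alpha_i=0$; or
- join $v_i$ to $d_i\ge0$ nodes from a common pool of $\max_j d_j$ grounded nodes, and put $\alpha_i=y/(y+d_i)$.

The rows of $Q$, indexed by $Y$, are identical, with entries $(\nu(y+d_i))^{-1/2}$. So the only nonzero eigenvalue of $QQ^{\mathsf T}$ is
$$z'=\frac1\nu\sum_i\alpha_i .$$
Each choice below has at most $6N$ nodes, has a grounded node, and gives $z'\in[\zeta,1)$. Lemma 4.3 then shows that $z'$ is controlled.

Any real $R\in[N,4N^2]$ equals $\nu h(1+O(1/N))$, where $h=\lceil R/(2N)\rceil\le 2N$ and $\nu=\lfloor R/h\rfloor\in[N,2N]$.

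*Case $\zeta\le z\le1/N$.* Use $R=1/z$. Take $y=1$, $\alpha_1=1/h$, and all other $\alpha_i=0$. Then $z'=1/(\nu h)=z(1+O(1/N))$. If $z\le2\zeta$, then $\rho(z,z')=O(\sqrt{|z-z'|})$. Otherwise $\rho(z,z')=O(|z-z'|/\sqrt z)$. Both bounds are $O(N^{-3/2})$.

*Case $1/N\le z\le1-1/N$.* Take $y=\nu=N$. The values $N/(N+d)$ with $0\le d\le N$ run through $[\frac12,1]$ with gaps at most $1/N$. Choose $\alpha_1,\alpha_2$ among these values, and choose the other $\alpha_i$ from $\{0,1\}$. The resulting sums run through $[1,N]$ with gaps at most $1/N$. So we can arrange $|z-z'|\le N^{-2}$. The integrand defining $\rho$ is $O(\sqrt N)$ in this range.

*Case $N^{-2}\le1-z\le1/N$.* Use $R=1/(1-z)$. Take $\alpha_1=1-1/h$ and all other $\alpha_i=1$. This is achieved by $y=h-1$ and $d_1=1$ if $h\ge2$, and by taking $y=1$ and grounding $v_1$ if $h=1$. Then $1-z'=(1-z)(1+O(1/N))$. Hence $\rho(z,z')=O(\sqrt{1-z}/N)=O(N^{-3/2})$. $\square$

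To get closer to $1$ we use a long path, which brings up to order $N$ unwanted eigenvalues. We cancel them against the eigenvalues of a second grounding of the same graph.

**Lemma 4.5.** *Every $z\in[1-N^{-2},1]$ is within $\rho$-distance $O(N^{-3/2})$ of a controlled point.*

*Proof.* Let $N\le t\le3N$, and let $b\le N$ be odd. Take a complete bipartite graph with sides $Y$ and $Y'$ of sizes $N$ and $t$. Add a path $u_0u_1\cdots u_b$, and join $u_0$ to all of $Y$. The graph has at most $6N$ nodes.

First ground $u_b$, and index the rows of $Q$ by $Y\cup\{u_1,u_3,\dots,u_{b-2}\}$. The matrix $QQ^{\mathsf T}$ annihilates vectors supported on $Y$ with sum zero. Let $J$ be its restriction to their orthogonal complement, in the basis
$$v=\mathbf 1_Y/\sqrt N,\quad u_1,\ u_3,\ \dots,\ u_{b-2}.$$
Let $J_0$ be $J$ with the row and column of $v$ deleted. This is the matrix $QQ^{\mathsf T}$ obtained by grounding the independent set $Y\cup\{u_b\}$. (For $b=1$ it is empty, as are the products below.) Lemma 4.3 gives
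$$|\operatorname{tr}q(J)-\operatorname{tr}q(J_0)|\le108\varepsilon N.\tag{4.4}$$
The eigenvalues $z_j$ of $J$ and $w_j$ of $J_0$ interlace:
$$1>z_0\ge w_1\ge z_1\ge w_2\ge z_2\ge\cdots .$$
Put $U=\bigcup_{j\ge1}[z_j,w_j]$. We estimate $U$ in three ways.

*The trace.* Direct computation gives
$$J_{vv}=\frac t{t+1}+\frac{N}{(t+1)(N+1)}=1-\frac1{(t+1)(N+1)}.$$
Since $\operatorname{tr}J=J_{vv}+\operatorname{tr}J_0$,
$$|U|=z_0-J_{vv}\le N^{-2}.\tag{4.5}$$

*The determinant at $0$.* The matrix $A$ restricted to $u_1,\dots,u_{b-1}$ has eigenvalues $\cos(\pi j/b)$ for $1\le j<b$. As $b$ is odd, their absolute values are at least $\sin(\pi/(2b))\ge1/b$. The column of $u_0$ adds a positive semidefinite term to $J_0$. Hence $w_j\ge b^{-2}\ge N^{-2}$.

The columns of $Q$ indexed by $Y'$ show that $J\succeq\frac t{t+1}vv^{\mathsf T}$. So the Schur complement $\det J/\det J_0$ is at least $t/(t+1)$, and
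$$\prod_{j\ge1}\frac{w_j}{z_j}=z_0\,\frac{\det J_0}{\det J}\le1+\frac1N.\tag{4.6}$$
In particular $z_j\ge w_j/2\ge2\zeta$, so $U\subset[2\zeta,1]$.

*The determinant at $1$.* Let $T=V\setminus\{u_b\}$. The matrix $(I-QQ^{\mathsf T})^{-1}$ is a diagonal block of
$$(I-A_T)^{-1}=D_T^{1/2}(D_T-W_T)^{-1}D_T^{1/2}.$$
The middle factor maps injected currents to voltages when $u_b$ has voltage zero. A unit current spread evenly over $Y$ gives voltage $b+1/N$ on $Y$. A unit current at $u_i$ gives voltage $b-i$ there. Therefore
$$\Gamma:=[(I-J)^{-1}]_{vv}=(t+1)(Nb+1),\qquad \operatorname{tr}(I-J)^{-1}\le\Gamma+b^2\le\Gamma\Big(1+\frac1N\Big).$$
The largest eigenvalue of a positive definite matrix lies between any diagonal entry and the trace. Thus
$$\Gamma\le\frac1{1-z_0}\le\Gamma\Big(1+\frac1N\Big).\tag{4.7}$$
By Cramer's rule, $\Gamma=\det(I-J_0)/\det(I-J)$. Hence
$$\prod_{j\ge1}\frac{1-z_j}{1-w_j}=\frac1{(1-z_0)\Gamma}\le1+\frac1N.\tag{4.8}$$

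Taking logarithms in (4.6) and (4.8) gives $\int_U\frac{dx}{x(1-x)}\le\frac2N$. On $U$ we have $x-\zeta\ge x/2$. By (4.5) and the Cauchy–Schwarz inequality,
$$\sum_{j\ge1}\rho(z_j,w_j)\le\sqrt2\,\Big(|U|\int_U\frac{dx}{x(1-x)}\Big)^{1/2}\le2N^{-3/2}.$$
Together with (4.3) and (4.4), this shows that $z_0$ is controlled.

It remains to choose $t$ and $b$. Suppose that $R=1/(1-z)$ lies in $[N^2,N^3]$. Let $b$ be the largest odd integer at most $R/N^2$, and let $t=\lfloor R/(Nb)\rfloor\in[N,3N]$. By (4.7), $1-z_0=(1-z)(1+O(1/N))$. So $\rho(z,z_0)=O(N^{-3/2})$. Finally, the remaining interval $[1-N^{-3},1]$ has $\rho$-length $O(N^{-3/2})$. $\square$

*Proof of Theorem 4.2, part 1.* Lemmas 4.4 and 4.5, together with (4.3), give an absolute constant $C_1$ such that
$$\|q\|\le108\varepsilon N+C_1rN^{-3/2}\|q\| .$$
Choose $N=\max\{10,\lceil(2C_1r)^{2/3}\rceil\}$. Then $\|q\|\le216\varepsilon N$. By (4.2), $\|q\|\ge\frac12-6\varepsilon$. Hence the least $\varepsilon$ for which (4.1) has a solution satisfies
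$$\varepsilon^*\ge\frac1{432N+12}\ge cr^{-2/3}.$$

By linear programming duality, $\varepsilon^*$ is the maximum of $\sum_{G\in\mathcal F}y_G$ subject to
$$\sum_Gy_G\operatorname{tr}A_G^{2j}=0\quad(0\le j\le r),\qquad\sum_G|y_G|\,|G|\le1 .$$
The data are rational, because $A$ is similar to $D^{-1}W$. Take a rational optimum, and let $\Lambda$ be a common denominator. Form $G^+$ from $\Lambda y_G$ copies of each $G$ with $y_G>0$. Form $G^-$ from $\Lambda|y_G|$ copies of each $G$ with $y_G<0$.

The constraint $j=0$ shows that $G^+$ and $G^-$ have the same size $n$, and $2n\le\Lambda$. Their traces of $A^2,A^4,\dots,A^{2r}$ agree. Traces of odd powers vanish, since both graphs are bipartite. So their first $2r+1$ Laplacian moments agree. Their numbers of components differ by $\Lambda\varepsilon^*\ge2cr^{-2/3}n$.

In a bipartite graph, $L/2$ and $I-L/2$ have the same spectrum. By Theorem 2.1, applied to each component, $\mu_k$ exceeds the number of components per node by an amount in $[0,13k^{-1/3}]$. Therefore
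$$\mu_k(G^+)-\mu_k(G^-)\ge2cr^{-2/3}-13k^{-1/3}.$$
This is at least $cr^{-2/3}$ when $k\ge(13/c)^3r^2$. $\square$

*Proof of Theorem 4.2, part 2.* Write $\lambda=1+\cos\theta$ with $0\le\theta\le\pi$, and let $F(\theta)=\cos^{2k}(\theta/2)=(\lambda/2)^k$. With $\sigma=\sin^2(\theta/2)$, differentiation gives
$$\sigma|F''(\theta)|\le(k\sigma+k^2\sigma^2)(1-\sigma)^{k-1}=O(1)$$
for all real $\theta$. It follows that
$$|F(\theta+t)+F(\theta-t)-2F(\theta)|=O(t^2/\theta^2)\qquad(0<\theta\le\pi).$$
Indeed, this is Taylor's theorem when $|t|\le\theta/2$, and it follows from $0\le F\le1$ otherwise.

Convolve $F$ with the Jackson kernel, the probability density on $[-\pi,\pi]$ proportional to $(\sin(rt/2)/\sin(t/2))^4$. This kernel has degree $2r-2$ and second moment $O(r^{-2})$. We obtain an even trigonometric polynomial $P$ with
$$|F(\theta)-P(\theta)|=O\big(\min\{1,(r\theta)^{-2}\}\big).$$
Add $(1-P(0))\big(\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\big)^2$ to $P$. This preserves the bound and makes the error vanish at $\theta=0$. The result is a polynomial in $\lambda$ of degree at most $2r+1$, so its spectral average is determined by the given moments.

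The bipartite double cover of a simple graph has eigenvalues $\lambda$ and $2-\lambda$ for each eigenvalue $\lambda$ of the graph. Apply Theorem 2.1 to the components of the cover. It shows that the fraction of eigenvalues with $0<\theta\le\delta$ is $O(\delta^{2/3})$. Summing over dyadic ranges of $\theta$, the spectral average of $|F-P|$ is
$$O\Big(\sum_{j\ge0}4^{-j}(2^j/r)^{2/3}\Big)=O(r^{-2/3}).\qquad\square$$

## 5 Numerical Examples

The experiments of [14] use $r=3$. At this radius, two weighted graphs with the same egonets differ by at most $1/4$ in every $\mu_k$. They differ by at most $1/8$ in the normalized heat trace at every time, and $1/8$ cannot be lowered. Two weighted graphs that share only their size and first seven moments can differ in $\mu_k$ by almost $1/2$ when $k$ is large.

The cycles of Theorem 3.3 are not exactly extremal at every order. Take $r=1$ and $k=4$, so that $\gamma_1(4)=1/128$. Five copies of $K_{3,3}$ and three copies of the Petersen graph have the same egonets of radius $1$. Their values of $\frac1n\operatorname{tr}A^4$ are $1/3$ and $5/27$. So their values of $\mu_4$ differ by $1/108$.

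## 6 Conclusion

We have determined, up to absolute constants, the minimax error for estimating a normalized Laplacian moment of order $k\ge2$ from $s$ random egonets of radius $r$. We have also shown that reducing egonets to their first $2r+1$ moments has an unavoidable cost. For $k\ge Cr^2$, it raises the uncertainty from order $1/r$ to order $r^{-2/3}$ on simple graphs, and to order $1$ on weighted graphs.

The examples in Section 4 are disconnected, and we have not shown that the same lower bounds hold for connected graphs. The order of $M_r^{\rm s}(k)$ for $r\ll k\ll r^2$ also remains open.
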